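\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Probabilistic Hard Thresholding with Rare Exchanges:\\ Coordinate-Wise Minima and Optimal Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changing the support of a sparse model can require a long step, which is risky when gradient estimates may be arbitrarily wrong with a fixed probability. The existing analysis of Probabilistic Iterative Hard Thresholding asserts $L$-stationarity only for an unspecified $L$, and gives no rate. We present a method that attempts each change of support with probability inversely proportional to its length. It uses no function values or Lipschitz constants, and only needs each gradient component to be accurate with a probability $\theta>1/2$. Almost surely, every limit point is a coordinate-wise minimum. In particular it is $L_2(f)$-stationary, where $L_2(f)$ is the two-coordinate Lipschitz constant of the gradient, and this level cannot be lowered. In dimension $n$, a stationarity residual $\epsilon$ is reached with $O(\epsilon^{-2}\log n)$ estimates, or with $O(\epsilon^{-4}\log n)$ samples under a componentwise variance bound. We prove matching lower bounds for all randomized methods with feasible queries, already at sparsity levels of order $\log\log(1/\epsilon)$.
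\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ f(x):=\E[F(x,\xi)]\qquad\text{s.t.}\qquad x\in C_K:=\{x:\|x\|_0\le K\},
\end{equation}
where $1\le K<n$ and $\nabla f$ is Lipschitz continuous with constant $L(f)$. No convexity is assumed. In statistical terms, one has to select $K$ out of $n$ features and fit their coefficients from noisy information about the loss.

Stationarity notions for \eqref{eq:prob} differ in how much they say about the selected features. Beck and Eldar \cite{BE} showed that coordinate-wise (CW) minimality implies $L_2(f)$-stationarity, which in turn implies Basic Feasibility. The constant $L_2(f)$ can be smaller than $L(f)$ by a factor of order $n$. Their sparse-simplex methods reach the two stronger conditions through exact one-dimensional minimizations. Related methods for deterministic objectives appear in \cite{BH,KSB}.

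For stochastic objectives, hard thresholding has been analyzed under restricted strong convexity (see, e.g., \cite{NNW}). Without convexity, the minibatch method of Xu, Jin and Yang \cite{XJY} finds a point with a small Fr\'echet subgradient from $O(\epsilon^{-4})$ unbiased samples. That bound is proportional to the total variance, which typically grows linearly with $n$. Atenas et al.\ \cite{AJPT} use growing sample averages to prove almost sure convergence to proximal stationary points, which for \eqref{eq:prob} means $L$-stationarity for some $L$. Bounds polylogarithmic in $n$ are available on convex feasible sets \cite{XBL}.

Probabilistic models \cite{BSV,CMS} ask less of the estimates. These must be accurate with a fixed probability and are otherwise arbitrary. Recent results cover unconstrained problems with corrupted oracles \cite{SX} and convex nonsmooth terms \cite{BJKS}. The work closest to ours is that of Bergamaschi, Cristofari, Kungurtsev and Rinaldi \cite{BCKR}, who brought this framework to \eqref{eq:prob}. Their main result \cite[Theorem 4]{BCKR} assumes that gradient and function estimates are accurate with sufficiently large probabilities. It states that, almost surely, the gradient on the working support tends to zero and each limit point is $\bar L$-stationary for some $\bar L$. Since $\bar L$ is uncontrolled, the latter property is equivalent to Basic Feasibility \cite[Remark 2.2]{BE}.

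With a new algorithm, we strengthen this theorem in three ways.
\begin{enumerate}
\item \emph{Stronger limit points.} Almost surely, every limit point is a CW minimum, and the $L_2(f)$-stationarity residual tends to zero along the whole sequence (Theorem~\ref{thm:main}).
\item \emph{Weaker estimates.} No function estimates are used. It suffices that each gradient component, separately, is accurate with a known probability $\theta>1/2$.
\item \emph{Optimal complexity.} Let $H=L\Delta/\epsilon^2$, where $L$ bounds the smoothness and $\Delta$ the initial gap. For fixed $\theta$, an expected residual $\epsilon$ costs $O(H)$ estimates of the kind used in \cite{BCKR}, or $O(H\log n)$ componentwise estimates. In the maximum norm, it costs $O(H\sigma^2\epsilon^{-2}\log n)$ samples with componentwise variance $\sigma^2\ge\epsilon^2$ (Corollary~\ref{cor:rate}). For polynomially large $n$, all three bounds are optimal among methods with feasible queries once $K\ge1+\log_2\log_2H$ (Theorem~\ref{thm:lower}).
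\end{enumerate}

The difficulty is that a change of support need not become short as the radius $\delta$ tends to zero, so one bad estimate can undo a fixed amount of progress. We attempt a change of length $t$ with probability $\delta/t$, and test it by integrating gradient estimates along a feasible path. The expected displacement is then $O(\delta)$, and the expected cost of the test is bounded. For the lower bound, the standard chains \cite{CDHS,ACD} have stationary points with order $H$ nonzero components. We replace them by a decision tree in which components return to zero once they have been used.

Section~\ref{sec:back} recalls the optimality conditions and Section~\ref{sec:alg} describes the method. Its convergence is proved in Section~\ref{sec:conv} and its optimality in Section~\ref{sec:lower}. Section~\ref{sec:end} discusses what remains open.

\section{Background}\label{sec:back}

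\paragraph{Definitions and Preliminaries}
We write $[x]_i$ and $[x]_I$ for components and subvectors, $S(x)$ for the support of $x$, and $M_K(x)$ for the $K$th largest of the numbers $|[x]_i|$. The set $I(x)$ consists of the indices of the $K$ largest of these numbers, with ties broken by index. The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$th unit vector, and $u_+=\max\{u,0\}$.

Fix an integer $s\in[1,K]$ and let $\|v\|_{(s)}=\max_{|I|\le s}\|[v]_I\|$. The choice $s=1$ gives the maximum norm, and $s=K$ gives the Euclidean norm on every feasible support. Let $L_r=L_r(f)$ be the least constant such that
\[
\|[\nabla f(x+d)-\nabla f(x)]_I\|\le L_r\|d\|\qquad\text{whenever } S(d)\subseteq I,\ |I|\le r .
\]
Then $L_1\le L_2\le\dots\le L(f)$. We assume $L_2>0$. Integration gives
\begin{equation}\label{eq:descent}
f(x+d)\le f(x)+\nabla f(x)^Td+\tfrac12L_r\|d\|^2\qquad\text{if }\|d\|_0\le r.
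\end{equation}

\paragraph{Optimality Conditions}
The following notions are from \cite{BE}. We state $L$-stationarity in the equivalent form given by Lemma 2.2 there.

\begin{definition}
A point $x\in C_K$ is \emph{$L$-stationary} if $[\nabla f(x)]_i=0$ for $i\in S(x)$ and $|[\nabla f(x)]_i|\le LM_K(x)$ for $i\notin S(x)$. It is a \emph{CW minimum} if either
\begin{itemize}
\item $\|x\|_0<K$ and $f(x)\le f(x+\tau e_i)$ for all $i$ and all $\tau\in\R$, or
\item $\|x\|_0=K$ and $f(x)\le f(x-[x]_je_j+\tau e_i)$ for all $j\in S(x)$, all $i$ and all $\tau\in\R$.
\end{itemize}
\end{definition}

Every CW minimum is $L_2$-stationary \cite[Theorem 2.4]{BE}. No lower level can be guaranteed in general. Indeed, $f(x)=\frac12\|x-(1,\dots,1)\|^2$ has $L_2=1$ and has no $L$-stationary point with $L<1$.

We measure the violation of $L$-stationarity at $x\in C_K$ by
\[
\rho_L(x)=\max\{a(x),b_L(x)\},\quad a(x)=\|[\nabla f(x)]_{S(x)}\|_{(s)},\quad b_L(x)=\max_{i\notin S(x)}\big(|[\nabla f(x)]_i|-LM_K(x)\big)_+ .
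\]
This residual vanishes exactly at $L$-stationary points and is nonincreasing in $L$. We abbreviate $\rho=\rho_{L_2}$ and $b=b_{L_2}$. Write $\rho_L^\infty$ for the residual with $s=1$, so that $\rho_L^\infty\le\rho_L\le\sqrt s\,\rho_L^\infty$. Every nonzero component of $x\in C_K$ has modulus at least $M_K(x)$. Hence
\begin{equation}\label{eq:lip}
\rho_L^\infty(x)=\max_{1\le i\le n}\Big(|[\nabla f(x)]_i|-L\big(M_K(x)-|[x]_i|\big)_+\Big)_+ ,
\end{equation}
which shows that $\rho_L^\infty$ is Lipschitz continuous on $C_K$, even across changes of support.

\paragraph{Probabilistic Iterative Hard Thresholding}
Given an estimate $g_k$ and a radius $\delta_k$, the method of \cite{BCKR} keeps the $K$ largest components, indexed by $I_k$, of $x_k-\min\{\alpha,\delta_k/\|g_k\|\}g_k$. It accepts this point if the estimated decrease is at least $\eta_1\delta_k\|[g_k]_{I_k}\|$ and $\|[g_k]_{I_k}\|\ge\eta_2\delta_k$. Otherwise it stays and reduces the radius.

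Two examples show why we change the algorithm. Take exact estimates, $n=2$, $K=1$, $x_0=(1,0)$ and $\delta_0<1/2$, so that $I_k=\{1\}$ as long as $x_k=x_0$. For $f(x)=\frac12\|x-(1,A)\|^2$ with $A>0$, every step is rejected. Yet $x_0$ is $L$-stationary only for $L\ge A$, while $L(f)=1$. For $f(x)=c[x]_1+[x]_2$ with $0<c<\eta_1$, the decrease is at most $\delta_kc^2<\eta_1\delta_kc$. Every step is again rejected, although $[\nabla f(x_0)]_1\ne0$. Thus even the conclusion of \cite[Theorem 4]{BCKR} requires a modified acceptance test. Our proofs do not rely on the results of that paper.

\section{Hard Thresholding Algorithm with Rare Exchanges}\label{sec:alg}

\paragraph{Accuracy Estimates}
The algorithm sees $f$ through an oracle that receives $x\in C_K$ and $\delta>0$ and returns a random vector $g$.

\begin{definition}\label{def:acc}
Let $\kappa\ge0$ and $\theta\in(1/2,1)$. The oracle is \emph{jointly accurate} if at each call, conditionally on the past,
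\[
\PP\big(\|g-\nabla f(x)\|_{(s)}\le\kappa\delta\big)\ge\theta .
\]
It is \emph{componentwise accurate} if at each call, conditionally on the past,
\[
\PP\big(|[g-\nabla f(x)]_i|\le\kappa\delta/\sqrt s\big)\ge\theta\qquad\text{for each } i.
\]
We set $J=-\frac12\log\big(4\theta(1-\theta)\big)>0$.
\end{definition}

The model accuracy required in \cite{BCKR} implies joint accuracy with $\kappa=\kappa_g$. Joint accuracy implies componentwise accuracy with constant $\kappa\sqrt s$. The latter allows a constant fraction of the components to be corrupted in every reply.

We aggregate replies by medians, as in \cite{NY}. The \emph{aggregated gradient} at $(x,\delta)$ is defined as follows. In the componentwise case, it is the componentwise median of $\lceil\log(12n)/J\rceil$ replies. In the joint case, we take $\lceil(\log12)/J\rceil$ replies and find a smallest $\|\cdot\|_{(s)}$-ball that is centered at a reply and contains more than half of them. We return its center.

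\paragraph{Exchange Operator}
A \emph{proposal} at $x\in C_K$ is a triple $(j,i,\tau)$ with $j\in I(x)$, $1\le i\le n$ and $\tau\in\R$. Given $\delta>0$, put
\begin{equation}\label{eq:prop}
\bar x=x-[x]_je_j,\qquad y=\bar x+\tau e_i,\qquad t=\max\{|[x]_j|,|\tau|,\delta\},\qquad p=\delta/t .
\end{equation}
Since $\|\bar x\|_0\le K-1$, the segments from $\bar x$ to $x$ and to $y$ are feasible. The operator $\mathbf{EX}_\delta(x;j,i,\tau)$ acts as follows.
\begin{enumerate}
\item With probability $1-p$, return $x$ without calling the oracle.
\item Otherwise let $N=\lceil p^{-2/3}\rceil$. For $l=1,\dots,N$, draw $u_l$ and $v_l$ independently and uniformly from $[(l-1)/N,l/N]$, and consider
\begin{equation}\label{eq:quad}
\tilde D=\frac1N\sum_{l=1}^N\Big(\tau\,[\nabla f(\bar x+v_l\tau e_i)]_i-[x]_j\,[\nabla f(\bar x+u_l[x]_je_j)]_j\Big).
\end{equation}
\item Compute $\hat D$ by replacing each partial derivative in \eqref{eq:quad} with the median of the corresponding component of $\lceil\log(24N/p)/J\rceil$ replies at radius $\delta$.
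\item Return $y$ if $\hat D<0$, and $x$ otherwise.
\end{enumerate}
Formula \eqref{eq:quad} is Haber's stratified quadrature \cite{Hab} for $f(y)-f(x)$. Making a costly estimate affordable by computing it rarely is familiar from randomized multilevel methods \cite{RG}.

\paragraph{Algorithm Description}
Algorithm~\ref{alg} chooses among three moves. The first is a normalized, thresholded gradient step within the support. The second replaces the smallest component by the most promising new one. It is the exchange from the proof of \cite[Theorem 2.4]{BE}, lengthened by $\delta_k$. The third is a random search move in the spirit of \cite{SW}, and is needed only for CW minimality. All iterates and all queries are feasible.

\begin{algorithm}[ht]
\caption{Probabilistic Hard Thresholding with Rare Exchanges}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in C_K$, $s$, $\theta$, and deterministic radii $\delta_k>0$
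\FOR{$k=0,1,2,\dots$}
\STATE Compute the aggregated gradient $g_k$ at $(x_k,\delta_k)$
\STATE Perform one of the next three moves, each with probability $1/3$
\STATE \emph{Support step.} Obtain $u$ from $g_k$ by keeping the $\min\{s,\|x_k\|_0\}$ components in $S(x_k)$ of largest modulus and zeroing the rest. Set $x_{k+1}=x_k-\delta_ku/\|u\|$, with $0/0=0$
\STATE \emph{Greedy exchange.} Take $j\in I(x_k)$ with $|[x_k]_j|=M_K(x_k)$, $i\notin S(x_k)$ maximizing $|[g_k]_i|$, and $\tau=\pm(M_K(x_k)+\delta_k)$ with $\tau[g_k]_i\le0$. Set $x_{k+1}=\mathbf{EX}_{\delta_k}(x_k;j,i,\tau)$
\STATE \emph{Random exchange.} Independently draw $j\in I(x_k)$ and $i\in\{1,\dots,n\}$ uniformly, and $\tau\sim\mathcal N(0,1)$. Set $x_{k+1}=\mathbf{EX}_{\delta_k}(x_k;j,i,\tau)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Theory}\label{sec:conv}

Let $\mathcal F_k$ denote the history before iteration $k$, and let $\hat L=\max\{L_2,L_s\}$. The following is in force throughout this section.

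\begin{assumption}\label{as}
The oracle is jointly or componentwise accurate, and $f(x_0)-\inf_{C_K}f\le\Delta<\infty$.
\end{assumption}

The lower bound on $f$ is used only at the iterates. We do not assume that iterates or gradients stay bounded.

\begin{lemma}\label{lem:median}
The median of a given component of $m$ replies at $(x,\delta)$ has error at most $\kappa\delta$ with conditional probability at least $1-e^{-mJ}$. Moreover, the event $\mathcal A_k=\{\|g_k-\nabla f(x_k)\|_{(s)}\le3\kappa\delta_k\}$ satisfies $\PP(\mathcal A_k\mid\mathcal F_k)\ge11/12$.
\end{lemma}

\begin{proof}
Let $Z$ count the failures in $m$ trials, each of which succeeds with conditional probability at least $\theta$. With $\lambda=\theta/(1-\theta)$, successive conditioning gives $\E\lambda^Z\le(2\theta)^m$. Hence
\[
\PP(Z\ge m/2)\le(2\theta)^m\lambda^{-m/2}=e^{-mJ}.
\]
A median lies in every interval that contains more than half of the values, so the first claim follows. In the componentwise case the same argument applies with tolerance $\kappa\delta_k/\sqrt s$, and a union bound over the components gives the second claim.

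In the joint case, more than half of the replies are accurate with probability at least $11/12$. These are within $2\kappa\delta_k$ of each other. The selected ball therefore has radius at most $2\kappa\delta_k$, and it contains an accurate reply.
\end{proof}

The next lemma bounds the cost and the risk of an exchange independently of its length.

\begin{lemma}\label{lem:ex}
Fix $x\in C_K$, $\delta>0$ and a proposal. Let $D=f(y)-f(x)$ and $x^+=\mathbf{EX}_\delta(x;j,i,\tau)$. Then the expected number of oracle calls is at most $4+24/J$, we have $\E\|x^+-x\|\le2\delta$, and
\begin{equation}\label{eq:ex}
\E f(x^+)-f(x)\le-\frac{11}{12}\,\delta\,\frac{(-D)_+}{t}+\frac16\,\delta\rho(x)+\Big(2\kappa+\frac54L_2\Big)\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $N\le2p^{-2/3}$, the expected number of calls is at most
\[
4p^{1/3}\big(1+J^{-1}\log(48p^{-5/3})\big)\le4+4J^{-1}(\log48+5/e)\le4+24/J .
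\]
Also $\E\|x^+-x\|\le p\cdot2t=2\delta$.

Condition on the test being carried out. We have $\E\tilde D=D$. The $2N$ summands of $\tilde D$ are independent, and each ranges over an interval of length at most $L_2t^2/N^2$. Bounding the variance gives
\[
\E|\tilde D-D|\le L_2t^2N^{-3/2}\le L_2t^2p=L_2t\delta .
\]
Let $\mathcal B$ be the event that all $2N$ medians have error at most $\kappa\delta$. By Lemma~\ref{lem:median}, $\PP(\mathcal B^c)\le p/12$. On $\mathcal B$ we have $|\hat D-\tilde D|\le2\kappa t\delta$. Considering both signs of $\hat D$, we obtain on $\mathcal B$
\[
f(x^+)-f(x)=D\,\mathbf 1_{\{\hat D<0\}}\le-(-D)_++|\hat D-D|\le-(-D)_++|\tilde D-D|+2\kappa t\delta .
\]
On $\mathcal B^c$ we use \eqref{eq:descent}, together with $\|y-x\|\le2t$ and $M_K(x)\le|[x]_j|\le t$:
\[
f(x^+)-f(x)\le D_+\le t\,a(x)+t\big(\rho(x)+L_2M_K(x)\big)+2L_2t^2\le2t\rho(x)+3L_2t^2 .
\]
The test is carried out with probability $p$. Therefore
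\[
\E f(x^+)-f(x)\le p\Big[-\frac{11}{12}(-D)_++(L_2+2\kappa)t\delta+\frac p{12}\big(2t\rho(x)+3L_2t^2\big)\Big].
\]
Substituting $pt=\delta$ and using $p\le1$ gives \eqref{eq:ex}.
\end{proof}

Let $\gamma_k\ge0$ be the average of $(f(x_k)-f(y))_+/t$ over the random proposal at $(x_k,\delta_k)$, with $y$ and $t$ as in \eqref{eq:prop}. This quantity is $\mathcal F_k$-measurable.

\begin{lemma}\label{lem:step}
With $B=6\kappa+2\hat L$, we have $\E[\|x_{k+1}-x_k\|\mid\mathcal F_k]\le2\delta_k$ and
\begin{equation}\label{eq:step}
\E[f(x_{k+1})\mid\mathcal F_k]\le f(x_k)-\tfrac16\,\delta_k\big(\rho(x_k)+\gamma_k\big)+B\delta_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:ex}, since support steps have length at most $\delta_k$. For the second, condition on $\mathcal F_k$, drop the index $k$, and write $a,b,\rho,M$ for $a(x),b(x),\rho(x),M_K(x)$.

\emph{Support step.} The vector $d=u/\|u\|$ has at most $s$ nonzero components, all in $S(x)$, so $\nabla f(x)^Td\ge-a$ always. On $\mathcal A$,
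\[
\nabla f(x)^Td\ge g^Td-3\kappa\delta=\|[g]_{S(x)}\|_{(s)}-3\kappa\delta\ge a-6\kappa\delta .
\]
By \eqref{eq:descent} and Lemma~\ref{lem:median}, the expected change of $f$ under this move is at most
\begin{equation}\label{eq:m1}
-\tfrac56\,\delta a+\big(6\kappa+\tfrac12L_s\big)\delta^2 .
\end{equation}

\emph{Greedy exchange.} Here $t=|\tau|=M+\delta$ and $\|y-x\|^2=M^2+t^2\le2t^2$. Let $\mu=\max_{l\notin S(x)}|[\nabla f(x)]_l|$. On $\mathcal A$ we have $\tau[\nabla f(x)]_i\le-t(\mu-6\kappa\delta)$, so \eqref{eq:descent} gives
\[
D/t\le a-(\mu-L_2M)+(6\kappa+L_2)\delta .
\]
If $b>a$, then $b=\mu-L_2M$. Hence on $\mathcal A$
\[
(-D)_+/t\ge(b-a)_+-(6\kappa+L_2)\delta ,
\]
which is trivial when $b\le a$. We apply \eqref{eq:ex} conditionally on $g$ and use $(11/12)^2\ge5/6$. The expected change is at most
\begin{equation}\label{eq:m2}
-\tfrac56\,\delta(b-a)_++\tfrac16\,\delta\rho+\big(8\kappa+\tfrac94L_2\big)\delta^2 .
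\end{equation}

\emph{Random exchange.} Averaging \eqref{eq:ex} over the proposal bounds the expected change by
\begin{equation}\label{eq:m3}
-\tfrac{11}{12}\,\delta\gamma+\tfrac16\,\delta\rho+\big(2\kappa+\tfrac54L_2\big)\delta^2 .
\end{equation}

Since $a+(b-a)_+=\rho$, the sum of \eqref{eq:m1}--\eqref{eq:m3} is at most $-\frac12\delta(\rho+\gamma)+(16\kappa+4\hat L)\delta^2$. Dividing by three proves \eqref{eq:step}.
\end{proof}

As in \cite{BSV,CMS,BCKR}, convergence is derived from a summability result.

\begin{theorem}\label{thm:sum}
For every $T\ge1$,
\begin{equation}\label{eq:tele}
\sum_{k<T}\delta_k\,\E[\rho(x_k)+\gamma_k]\le6\Delta+6B\sum_{k<T}\delta_k^2 .
\end{equation}
If $\sum_k\delta_k^2<\infty$, then almost surely $f(x_k)$ converges and
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\big(\delta_k+\|x_{k+1}-x_k\|\big)\big(\rho(x_k)+\gamma_k\big)<\infty .
\end{equation}
\end{theorem}

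\begin{proof}
The variables $f(x_k)-f(x_0)+\Delta$ are nonnegative, and they are integrable by \eqref{eq:step} and induction. Summing \eqref{eq:step} gives \eqref{eq:tele}. If $\sum_k\delta_k^2<\infty$, adding $B\sum_{l\ge k}\delta_l^2$ to these variables gives a nonnegative supermartingale, so $f(x_k)$ converges. By the first claim of Lemma~\ref{lem:step}, the series in \eqref{eq:sum} has expectation at most $3\sum_k\delta_k\E[\rho(x_k)+\gamma_k]<\infty$.
\end{proof}

We can now prove the main result. Note that the radii need not depend on $\kappa$ or on any Lipschitz constant.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, and let $\sum_k\delta_k=\infty$ and $\sum_k\delta_k^2<\infty$. Then, almost surely:
\begin{enumerate}
\item[(i)] $\rho(x_k)\to0$, and in particular $\|[\nabla f(x_k)]_{I(x_k)}\|\to0$;
\item[(ii)] every limit point of $\{x_k\}$ is a CW minimum of \eqref{eq:prob}, and is therefore $L$-stationary for every $L\ge L_2(f)$.
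\end{enumerate}
Uniformly in $k$, the expected number of oracle calls in iteration $k$ is $O(1+1/J)$ in the joint case and $O(1+(\log n)/J)$ in the componentwise case.
\end{theorem}

\begin{proof}
The cost bound follows from Lemma~\ref{lem:ex} and the definition of $g_k$. Fix a realization satisfying \eqref{eq:sum}.

(i) Let $r_k=\rho^\infty_{L_2}(x_k)$. Since $\sum_k\delta_k=\infty$, \eqref{eq:sum} gives $\liminf_kr_k=0$. By \eqref{eq:lip} and \eqref{eq:sum}, we also have $\sum_kr_k|r_{k+1}-r_k|<\infty$. Sum the inequality $r_l^2-r_{l+1}^2\le2r_l|r_{l+1}-r_l|$ from $l=k$ up to indices along which $r_l\to0$. This yields
\[
r_k^2\le2\sum_{l\ge k}r_l|r_{l+1}-r_l|\longrightarrow0 .
\]
Finally, $\rho(x_k)\le\sqrt s\,r_k$, and $\|[\nabla f(x_k)]_{I(x_k)}\|\le\sqrt K\,r_k$ by \eqref{eq:lip}.

(ii) Suppose that a limit point $x^*\in C_K$ is not a CW minimum. We claim that there are an index $i$, a nonempty bounded open interval $Z$, and $r,c>0$ with the following property. Each $x$ in $\mathcal U=\{x\in C_K:\|x-x^*\|\le2r\}$ has an index $j\in I(x)$ such that
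\[
f(x-[x]_je_j+\tau e_i)\le f(x)-c\qquad\text{for all }\tau\in Z .
\]
If $\|x^*\|_0=K$, nearby feasible points have the same support as $x^*$, and we take the pair $(j,i)$ that violates CW minimality. If $\|x^*\|_0<K$, we take the violating $i$ and choose $j\in I(x)$ with $|[x]_j|=M_K(x)\le2r$. In both cases the claim follows from the continuity of $f$.

The random proposal has this form with a fixed positive probability, and $t$ is bounded over such proposals. Thus $\gamma_k$ is bounded away from zero whenever $x_k\in\mathcal U$. By \eqref{eq:sum},
\begin{equation}\label{eq:local}
\sum_{k:\,x_k\in\mathcal U}\big(\delta_k+\|x_{k+1}-x_k\|\big)<\infty .
\end{equation}
Choose $k_0$ such that $\|x_{k_0}-x^*\|\le r$ and the part of this series with $k\ge k_0$ is less than $r$. By induction, $x_k\in\mathcal U$ for all $k\ge k_0$. Then \eqref{eq:local} contradicts $\sum_k\delta_k=\infty$.
\end{proof}

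The radii $\delta_k=1/(\sqrt{k+1}\log(k+2))$ satisfy the hypotheses, and \eqref{eq:tele} then gives $\E\min_{k<T}\rho(x_k)=O(T^{-1/2}\log T)$. For a prescribed accuracy the logarithm can be removed.

\begin{corollary}\label{cor:rate}
Let $L\ge\max\{\hat L,\kappa\}$ and $H=L\Delta/\epsilon^2\ge1$. Run Algorithm~\ref{alg} with $\delta_k=\epsilon/(96L)$ for $T=\lceil1152H\rceil$ iterations, and draw $\hat x$ uniformly from $x_0,\dots,x_{T-1}$. Then $\E\rho(\hat x)\le\epsilon$. Up to absolute constants, the expected cost is at most
\begin{enumerate}
\item[(a)] $H(1+1/J)$ calls to a jointly accurate oracle;
\item[(b)] $H(1+(\log n)/J)$ calls to a componentwise accurate oracle;
\item[(c)] $H(1+s\sigma^2/\epsilon^2)\log n$ independent samples $\nabla F(x,\xi)$, if on $C_K$ these are unbiased and each component has variance at most $\sigma^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $B\le8L$, \eqref{eq:tele} gives $\E\rho(\hat x)\le6\Delta/(T\delta_0)+48L\delta_0\le\epsilon$. Parts (a) and (b) follow from the cost of one iteration. For (c), let each reply be the mean of $1+\lfloor4s\sigma^2/(L\delta_0)^2\rfloor$ samples. By Chebyshev's inequality this oracle is componentwise accurate with $\kappa=L$ and $\theta=3/4$, so (b) applies.
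\end{proof}

\section{Lower Complexity Bounds}\label{sec:lower}

We build a function that reveals its relevant coordinates one at a time, as the zero-chains of \cite{CDHS} do, but whose approximate stationary points have very few large components.

\paragraph{A Sparse Chain}
Let $K\ge2$ and $U\ge256$. Let $d$ be the largest integer in $[1,K-1]$ with $4^{d+1}2^{2^{d+1}}\le U$. Define
\[
R_k=2^{k+1}\alpha^{2^k}\quad(0\le k\le d),\qquad m_k=\lfloor R_k^2/R_{k-1}^2\rfloor=\lfloor4\alpha^{2^k}\rfloor\quad(1\le k\le d),
\]
where $\alpha\ge2$ is chosen so that $R_d^2=U$. Note that $R_0\ge4$, $R_k\ge4R_{k-1}$ and $R_k/R_{k-1}^2=2^{1-k}$.

Let $\mathcal T_0$ be a single leaf, which has rank $0$. The binary tree $\mathcal T_k$ has a \emph{spine} of $m_k$ internal nodes of rank $k$. The first is the root, each of the others is the left child of the preceding one, and the left child of the last is a leaf. Every spine node has a copy of $\mathcal T_{k-1}$ as its right subtree. A path from the root of $\mathcal T_d$ therefore turns right at most $d\le K-1$ times.

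Number the internal nodes of $\mathcal T_d$ as $1,\dots,N$ in left-to-right (in-order) fashion, and its leaves as $\ell_0,\dots,\ell_N$. Then $\ell_{v-1}$ lies in the left subtree of node $v$, and $\ell_v$ lies in its right subtree. Write $v^-$ and $v^+$ for the left and right children of $v$. Give each leaf the weight $6$, and each node $v$ of rank $k$ the weight $w_v=w_{v^-}+w_{v^+}+4R_k$.

\begin{lemma}\label{lem:size}
Every vertex of rank $k$ has weight at most $9R_k^2$, and $U^{1-2^{1-K}}/512\le N\le2U$.
\end{lemma}

\begin{proof}
The largest weight $W_k$ of rank $k$ satisfies $W_0=6$ and $W_k=6+m_k(W_{k-1}+4R_k)$. Hence
\[
W_k/R_k^2\le W_{k-1}/R_{k-1}^2+2^{3-k}+6/R_k^2 ,
\]
and summation gives $W_k/R_k^2\le8+6/15$. In particular $N\le W_d/6\le2U$. Moreover,
\[
N\ge\prod_{k=1}^dm_k\ge\frac{R_d^2}{R_0^2}\Big(1-\sum_{k\ge1}\frac1{4\alpha^{2^k}}\Big)\ge\frac U{8\alpha^2}.
\]
If $d=K-1$, then $\alpha^2\le U^{2^{1-K}}$. Otherwise the maximality of $d$ gives $\alpha^{2^{d+1}}<4\cdot4^{2^{d+1}}$, so $\alpha<8$.
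\end{proof}

Let $c(u)=\min\{u_+,1\}$ and $\psi(u)=3c(u)^2-2c(u)^3$. Define
\[
\psi_k(u)=\psi\Big(\frac{u-1}{R_k}\Big),\quad
\chi_k(u)=2\int_0^uc(\min\{r,R_k+2-r\})\,dr,\quad
\phi(u)=2\int_{-\infty}^uc(2-|r|)\,dr .
\]
These functions are nondecreasing, continuously differentiable and piecewise polynomial, with values in $[0,1]$, $[0,4R_k]$ and $[0,6]$, respectively. Away from the breakpoints,
\begin{equation}\label{eq:scalar}
\psi_k'\le6\sqrt{\psi_k}/R_k,\qquad|\psi_k''|\le6/R_k^2,\qquad\chi_k',\ |\chi_k''|,\ \phi',\ |\phi''|\le2 .
\end{equation}
For $z=(z_1,\dots,z_N)$, set $G_{\ell_{v-1}}=\phi(z_v)$ for $1\le v\le N$, and $G_{\ell_N}=0$. At a node $v$ of rank $k$, set $\lambda_v=\psi_k(z_v)$ and
\[
G_v=\chi_k(z_v)+(1-\lambda_v)G_{v^-}+\lambda_v\,(w_{v^-}+G_{v^+}).
\]
By induction $0\le G_v\le w_v$, so $\Gamma_v:=w_{v^-}+G_{v^+}-G_{v^-}$ lies in $[0,9R_k^2]$. Let $G(z)$ be the value at the root.

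Consider a walk from the root that turns right at each node $u$ with probability $\lambda_u$. Let $\pi_v$ be the probability that it visits the vertex $v$. The chain rule gives, at a node $v$ of rank $k$,
\begin{equation}\label{eq:grad}
\partial_vG=\pi_v\,\chi_k'(z_v)+\pi_v\,\psi_k'(z_v)\Gamma_v+\pi_{\ell_{v-1}}\,\phi'(z_v),
\end{equation}
and all three terms are nonnegative.

Finally, let $h$ be the Huber function, with $h(0)=0$ and $h'(u)=\max\{-1,\min\{u,1\}\}$. For an injection $\iota:\{1,\dots,N\}\to\{1,\dots,n\}$, define
\[
f_\iota(x)=\sum_{i=1}^nh([x]_i)-G(z),\qquad z_v=[x]_{\iota(v)} .
\]

\begin{lemma}\label{lem:chain}
Let $\Lambda=3700$. The function $f_\iota$ has the following properties.
\begin{enumerate}
\item[(i)] $f_\iota(0)-\inf f_\iota\le9U$, and $\nabla f_\iota$ is $\Lambda$-Lipschitz.
\item[(ii)] If $z_u=0$ for all $u\ge v$, then $0\le\partial_vG\le2$ and $\partial_uG=0$ for all $u>v$.
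\item[(iii)] If $x\in C_K$ and $z_N=0$, then $\rho^\infty_\Lambda(x)\ge1/(1+\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim follows from $h\ge0$ and $0\le G\le9U$. For the second, fix a direction $\omega\in\R^N$ and let dots denote derivatives along a line in this direction, away from its finitely many breakpoints. Let $\beta_0=\|\omega\|_\infty$. For $k\ge1$, let $\beta_k$ be the largest Euclidean norm of $\omega$ restricted to a spine of rank $k$. Then $\sum_{k=0}^d\beta_k^2\le2\|\omega\|^2$.

Let $A_k$ and $B_k$ be the maxima of $|\dot G_v|$ and $|\ddot G_v|$ over vertices of rank at most $k$. We have $A_0\le2\beta_0$ and $B_0\le2\beta_0^2$. At a node of rank $k$,
\begin{align*}
\dot G_v&=(1-\lambda_v)\dot G_{v^-}+\lambda_v\dot G_{v^+}+(\chi_k'+\psi_k'\Gamma_v)\,\omega_v,\\
\ddot G_v&=(1-\lambda_v)\ddot G_{v^-}+\lambda_v\ddot G_{v^+}+(\chi_k''+\psi_k''\Gamma_v)\,\omega_v^2+2\psi_k'\,\omega_v(\dot G_{v^+}-\dot G_{v^-}),
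\end{align*}
with the scalar functions evaluated at $z_v$. Expand the first term of each identity repeatedly down the spine. The derivatives at the right children and at the final leaf form a convex combination, bounded by $A_{k-1}$ or $B_{k-1}$. The remaining terms at a spine node $u$ are multiplied by $\mu_u$, the probability that the walk started at $v$ visits $u$.

Since $\mu_u\le1$ and $\sum_u\mu_u\lambda_u\le1$, the Cauchy--Schwarz inequality and \eqref{eq:scalar} give
\[
\sum_u\mu_u\psi_k'(z_u)|\omega_u|\le\frac{6\beta_k}{R_k},\qquad\sum_u\mu_u\chi_k'(z_u)|\omega_u|\le2\sqrt{m_k}\,\beta_k\le2R_k\beta_k .
\]
Using $\Gamma_u\le9R_k^2$, we obtain
\[
A_k\le A_{k-1}+56R_k\beta_k,\qquad B_k\le B_{k-1}+56\beta_k^2+24\beta_kA_k/R_k .
\]
Thus $A_k/R_k\le56\sum_{j\le k}4^{j-k}\beta_j$. Since $\sum_k\sum_{j\le k}4^{j-k}\beta_j\beta_k\le\frac43\sum_k\beta_k^2$, it follows that $B_d\le3696\|\omega\|^2$. Adding the Huber terms, we see that both functions $\frac\Lambda2\|x\|^2\pm f_\iota(x)$ are convex. This is equivalent to the claimed Lipschitz continuity.

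(ii) We have $\chi_k'(0)=\psi_k'(0)=0$, so only the last term of \eqref{eq:grad} remains for $u\ge v$. For $u>v$, the probability $\pi_{\ell_{u-1}}$ contains the factor $\lambda_{u-1}=0$.

(iii) Let $x\in C_K$ satisfy $\eta:=\rho_\Lambda^\infty(x)<1/(1+\Lambda)$. We show that $z_N\ne0$. Recall that $|[\nabla f_\iota(x)]_i|\le\eta$ whenever $[x]_i\ne0$.

Consider a node $v$ of rank $k$ with $\pi_v=1$. If $z_v>R_k+1$, then $\lambda_v=1$. Otherwise \eqref{eq:grad} gives
\[
[\nabla f_\iota(x)]_{\iota(v)}\le h'(z_v)-\chi_k'(z_v)=-\min\{|z_v|,1\},
\]
which forces $|z_v|\le\eta$ and $\lambda_v=0$. By induction from the root, the walk follows a single path, and $|z_v|\le\eta$ wherever it turns left.

If node $v$ is off the path, then so is its descendant $\ell_{v-1}$, and $\partial_vG=0$. For the corresponding coordinate $i$, and for every $i$ outside the range of $\iota$, we have $[\nabla f_\iota(x)]_i=h'([x]_i)$ and hence $|[x]_i|\le\eta$. So only right turns carry components of modulus greater than $\eta$, and there are at most $K-1$ of them. It follows that $M_K(x)\le\eta$ and
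\[
\|\nabla f_\iota(x)\|_\infty\le(1+\Lambda)\eta<1 .
\]
If the path ended at $\ell_{v-1}$ with $v\le N$, it would turn left at $v$. Then $|z_v|<1$ and $[\nabla f_\iota(x)]_{\iota(v)}\le h'(z_v)-\phi'(z_v)\le-1$, a contradiction. The path therefore ends at $\ell_N$ and turns right at node $N$, so $z_N\ne0$.
\end{proof}

\paragraph{The Cost of Finding Each Coordinate}
A \emph{feasible method} is any randomized algorithm whose queries and output lie in $C_K$. It may know all problem parameters. At each query it receives the exact value $f(x)$ and a gradient reply from one of the following oracles:
\begin{enumerate}
\item[(a)] the exact gradient, for which we set $J=\infty$;
\item[(b)] a componentwise accurate oracle with $\kappa=0$, with $J$ as in Definition~\ref{def:acc};
\item[(c)] $\nabla f(x)+\sigma\xi$, with a fresh $\xi\sim\mathcal N(0,I_n)$ at each call, for which we set $J=\epsilon^2/\sigma^2$.
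\end{enumerate}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $H=L\Delta/\epsilon^2\ge C_0$, $K\ge2$ and $n\ge\big(KH(1+1/J)\big)^8$, and fix one of the three oracle types. Suppose that a feasible method returns $\hat x$ with $\E\rho_L^\infty(\hat x)\le\epsilon$ for every oracle of that type and every $f$ with $L(f)\le L$ and $f(0)-\inf f\le\Delta$. Then on some such instance its expected number of calls is at least
\[
c_0\,H^{1-2^{1-K}}\Big(1+\frac{\log n}J\Big).
\]
\end{theorem}

If $K\ge1+\log_2\log_2H$, then $H^{1-2^{1-K}}\ge H/2$. Moreover $\rho\ge\rho_L^\infty$. The theorem thus matches Corollary~\ref{cor:rate}(a) for fixed $\theta$, part (b) including its dependence on $\theta$, and part (c) for $s=1$ and $\sigma\ge\epsilon$.

\begin{proof}
\emph{Instances.} Let $\nu=2(1+\Lambda)\epsilon$ and $U=L\Delta/(9\Lambda\nu^2)$. Then $U$ is a fixed multiple of $H$, and $256\le U\le H/2$ if $C_0$ is large. Take $N$ disjoint blocks of $\lfloor n/N\rfloor$ coordinates, and draw each $\iota(v)$ independently and uniformly from block $v$. Define
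\[
f(x)=\frac{\Lambda\nu^2}L\,f_\iota(\tilde x),\qquad\tilde x=\frac{Lx}{\Lambda\nu},\qquad z_v=[\tilde x]_{\iota(v)} .
\]
By Lemma~\ref{lem:chain}, $f$ belongs to the stated class, and $\rho_L^\infty(x)\ge2\epsilon$ at every feasible $x$ with $z_N=0$.

For a query $x$, let $q=1+\max\{u:z_u\ne0\}$, with $\max\emptyset=0$. By Lemma~\ref{lem:chain}(ii),
\[
\nabla f(x)=g^0-\beta e_{\iota(q)},\qquad g^0=\nu\sum_ih'([\tilde x]_i)e_i-\nu\sum_{u<q}\partial_uG(z)\,e_{\iota(u)},\qquad\beta=\nu\,\partial_qG(z)\in[0,2\nu].
\]
If $q=N+1$, we set $\beta=0$. In case (b), we let the oracle return $g^0-\beta\zeta$. The components of $\zeta$ are fresh independent Bernoulli variables, with mean $\theta$ at $\iota(q)$ and mean $1-\theta$ elsewhere. Each component of the reply is then exact with probability at least $\theta$.

Suppose that $\iota(q)$ were treated like any other index, with mean $1-\theta$ in case (b) and without the shift $-\beta$ in case (c). The Kullback--Leibler divergence of the true reply from this altered one is at most $\bar J:=8(1+\Lambda)^2J$. In case (c) it equals $\beta^2/(2\sigma^2)\le\bar J$. In case (b), with $r=2\theta-1$, it is at most
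\[
r\log\frac{1+r}{1-r}=\sum_{j\ge1}\frac{2r^{2j}}{2j-1}\le\sum_{j\ge1}\frac{2r^{2j}}{j}=4J .
\]

\emph{One discovery.} Count the output as a last query, and let the method query $0$ afterwards. Let $T_0=0$, and let $T_v\ge1$ be the index of the first query with $z_u\ne0$ for some $u\ge v$ (infinite if there is none). Put
\[
m=1+\Big\lfloor\frac{\log n}{64\bar J}\Big\rfloor,\qquad Q=\frac{Nm}2,\qquad\mathcal E_v=\{T_v\le Q,\ T_v<T_{v-1}+m\}.
\]
We claim that $\PP(\mathcal E_v)\le1/16$, where $\PP$ includes the randomness of $\iota$.

Define a second law $\PP_0$ by changing only the replies. Function values and gradient replies are computed with $z_v,\dots,z_N$ replaced by zero in $G$ and in the definition of $q$. When $q=v$, the index $\iota(v)$ is treated like any other, which in case (a) means returning $g^0$. Under $\PP_0$ the queries are independent of $\iota(v),\dots,\iota(N)$. Each query has at most $K$ nonzero components, so for large $C_0$
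\[
\PP_0(\mathcal E_v)\le\frac{QK}{\lfloor n/N\rfloor}\le\frac{KN^2m}n\le\frac{KH^2(1+1/J)\log n}n\le n^{-1/2}.
\]

Stop the run at query number $\min\{T_v,\,T_{v-1}+m-1,\,\lfloor Q\rfloor\}$, before its reply. The event $\mathcal E_v$ is determined by the record consisting of $\iota$, the random seed of the method and the replies received. Replies before time $T_{v-1}$ have the same conditional law under $\PP$ and $\PP_0$. At most $m-1$ further replies are received. They precede time $T_v$, so each has conditional divergence at most $\bar J$. In case (a) there are none, since $m=1$.

By the chain rule, the divergence between the two laws of the record is at most $(\log n)/64$. The data processing inequality, applied to the indicator of $\mathcal E_v$, gives
\[
\PP(\mathcal E_v)\cdot\tfrac12\log n\le\tfrac1{64}\log n+\log2 .
\]
This proves the claim when $C_0$, and hence $n$, is large.

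\emph{All discoveries.} If $T_N\le Q$, then at most $N/2$ of the gaps $T_v-T_{v-1}$ are at least $m$, so at least $N/2$ of the events $\mathcal E_v$ occur. Markov's inequality gives $\PP(T_N\le Q)\le1/8$.

Suppose that the expected number of queries, including the output, is at most $Q/8$ on every instance. Then the output comes by time $Q$ with probability at least $7/8$. With probability at least $3/4$ it has $z_N=0$, so $\E\rho_L^\infty(\hat x)\ge3\epsilon/2$, contrary to the hypothesis. Some instance therefore requires more than $Nm/16-1$ calls in expectation. Lemma~\ref{lem:size} and the definition of $m$ give the stated bound.
\end{proof}

\section{Conclusions}\label{sec:end}

Gradient estimates whose components are accurate with any fixed probability above one half suffice for almost sure convergence to CW minima. The residual at the sharp stationarity level $L_2(f)$ can be reduced at optimal cost, and in high dimension a factor $\log n$ in that cost is unavoidable under componentwise noise.

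Several questions remain. Our rates concern the stationarity residual, while CW minimality is established only in the limit. The radii are prescribed, and we have not analyzed an adaptive rule or tested the method numerically. The lower bound does not cover infeasible queries, or variance reduction that evaluates one sample at several points. For $K$ below order $\log\log H$, our upper and lower bounds differ by the factor $H^{2^{1-K}}$.

\end{document}
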